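# The price of relative error in linear and functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rates for predicting a positive response in mean squared relative error when the regression is linear. The noise is multiplicative and independent, with finite moments of orders 4 and −4. Responses may be missing at random, with an observation probability bounded below. Suppose that the covariate lies in a Hilbert space, the slope has bounded norm, and the Hessian of the risk has eigenvalues at most $\lambda_j\asymp j^{-a}$, with $a>1$ and $\lambda_5\ge40$. The minimax excess risk is then of order $(\log n/n)^{(a-1)/a}$, polynomially slower than the least squares rate $n^{-a/(a+1)}$. In dimension $d\ge3$, over all designs on which the regression lies in $[1/\Lambda,1]$, with $\Lambda\ge16$, the rate is $\min\{1,d\log\Lambda/n\}$ in expectation and $\min\{1,d\min(d,\log\Lambda)/n\}$ in probability. An unrestricted range therefore requires of the order of $d^2$ observations. Even the uniform design on the discrete cube requires $d^2/\log d$.

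**Keywords:** Functional data analysis; Relative error; Linear model; Missing at random; Minimax rate.

**Subject classifications:** 62C20, 62G08, 62J05, 62R10.

## 1 Introduction

Consider $n$ independent copies $(X_i,Y_i,\delta_i)$ of a triple $(X,Y,\delta)$. The covariate $X$ belongs to a separable real Hilbert space $\mathcal H$, and the response $Y>0$ is recorded only when $\delta=1$. We suppose that

$$Y=R(X)\,\varepsilon,\qquad R(x)=\langle\theta,x\rangle, \tag{1.1}$$

where $\varepsilon$ is a positive noise independent of $(X,\delta)$. A predictor $f$ is judged by its mean squared relative error $\mathbb E[(1-f(X)/Y)^2]$.

Linear fitting by relative errors was studied by Narula and Wellington (1977), and Park and Stefanski (1998) identified the best predictor for the squared criterion. Jones et al. (2008) gave kernel and local linear estimators, and Demongeot et al. (2016) treated functional covariates. Chahad et al. (2017) introduced the functional local linear version, which Chahad (2019) extended to missing responses. These last two works recommend the criterion when the predicted values cover a wide range. Under bounded inverse moments of $Y$, they obtain the same rates as for least squares. The thesis closes by proposing the linear model as a next step.

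Bounded inverse moments keep $R$ away from zero, so such results do not say what a wide range costs. The consistency theorem of de Myttenaere et al. (2016) also keeps the response away from zero. The limit theorems of Chen et al. (2010, 2016) concern a fixed log-linear model. Baby et al. (2023) study linear regression with multiplicative noise, but for Gaussian covariates and with the error measured on the coefficient.

For least squares the picture is well understood. The rate $d/n$ is attainable for every design in dimension $d$ (Forster and Warmuth (2002), Mourtada et al. (2021)). Eigenvalues of order $j^{-a}$ give the rate $n^{-a/(a+1)}$ (Caponnetto and De Vito (2007), Cai and Yuan (2012)).

We show that relative-error prediction has different minimax rates. To our knowledge, they had not been determined before. The table gives the orders, each capped at 1, under hypotheses (H1)–(H3) and the conditions of Theorems 1–3.

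| Setting | Least squares benchmark | Relative error |
|---|---|---|
| Eigenvalues $j^{-a}$ | $n^{-a/(a+1)}$ | $(\log n/n)^{(a-1)/a}$ |
| The same, with range $\Lambda$ | $n^{-a/(a+1)}$ | $(\Lambda^2\wedge n^{1/a})^{1/(a+1)}n^{-a/(a+1)}$, within $\log n$ |
| Dimension $d$, range $\Lambda$, in expectation | $d/n$ | $d\log\Lambda/n$ |
| Dimension $d$, range $\Lambda$, in probability | $d/n$ | $d(d\wedge\log\Lambda)/n$ |

The difference comes from the loss. If it is truncated at 1, the benchmark rates are attainable in the same model (Corollary 1). Predicting zero costs exactly 1, whereas an over-prediction can cost any amount. A good predictor must therefore check, point by point, that $R(x)$ is not much smaller than its fitted value. No linear fit can do so (Proposition 1).

Several of our tools are borrowed:

- The leave-one-out use of leverages follows Forster and Warmuth (2002) and Mourtada et al. (2021).
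- Declining to predict when unsure is the idea of reliable learning (Rivest and Sloan (1988)).
- We use the median device of Nemirovsky and Yudin (1983), and a potential argument of the kind found in Cesa-Bianchi et al. (1996).
- The quadratic lower bound rests on a theorem of Frankl and Rödl (1987).

Proposition 1 has a least squares precedent in Shamir (2015).

Section 2 constructs the estimate. Sections 3 and 4 treat the risk in expectation and in probability, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 The model and its estimate

Fix $\kappa>2$ and $p\in(0,1]$. Our hypotheses are the following.

**(H1)** $\|\theta\|\le1$, and $R(X)>0$ almost surely.

**(H2)** $\varepsilon$ is independent of $(X,\delta)$, with $\mathbb E\varepsilon^{-1}=\mathbb E\varepsilon^{-2}$ and $\mathbb E\varepsilon^4+\mathbb E\varepsilon^{-4}\le\kappa$.

**(H3)** $\mathbb P(\delta=1\mid X)\ge p$.

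The laws of $X$ and $\varepsilon$ and the missingness probability are unknown. The equality in (H2) only fixes the scale of $\varepsilon$. It makes $R(x)$ equal to the relative-error regression $\mathbb E[Y^{-1}|X=x]/\mathbb E[Y^{-2}|X=x]$. Jensen's inequality gives

$$1/\kappa\le\mathbb E\varepsilon^{-2}\le1,\qquad 1\le\mu:=\mathbb E\varepsilon\le\kappa,\qquad \mathbb E\varepsilon^2\le\kappa .$$

The mean squared relative error of $f$ exceeds that of $R$ by $\mathbb E\varepsilon^{-2}\cdot\mathcal E(f)$, where

$$\mathcal E(f)=\int\big(1-f/R\big)^2\,dP_X .$$

We therefore measure performance by $\mathcal E$. Note that $\mathcal E(0)=1$.

The estimate depends on an odd integer $k$, a penalty $\gamma\ge1$ and a known function $\bar R$ with $\bar R(X)\ge R(X)$. The choice $\bar R(x)=\|x\|$ is always allowed. Split the sample into $k+3$ blocks of size $m=\lfloor n/(k+3)\rfloor\ge1$.

**Step 1: the relative-error fit.** On the first block, minimize $\sum\delta_i(1-\langle\theta',X_i\rangle/Y_i)^2+\gamma\|\theta'\|^2$ over $\theta'$. With $V_i=\delta_iX_i/Y_i$, the solution is

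$$\tilde\theta=S^{-1}\sum V_i,\qquad S=\gamma I+\sum V_i\otimes V_i .$$

Put $\sigma(x)=\langle x,S^{-1}x\rangle^{1/2}$ and $\|y\|_S^2=\langle y,Sy\rangle$.

**Step 2: the scale.** Using the $N$ complete cases of the second block, put

$$\hat\mu=\inf_{\tau\ge1}\Big\{\frac\kappa\tau+\frac1N\sum\min\Big(\tau,\frac{Y_i}{\langle\tilde\theta,X_i\rangle_+}\Big)\Big\}.$$

Here $Y_i/0=\infty$, and $\hat\mu=1$ if $N=0$.

**Step 3: the weights.** Start from $\theta_0=\hat\mu\tilde\theta$ and pass once through the third block:

$$\theta_i=\theta_{i-1}+\frac{\delta_i}{1+4\kappa}\,\frac{Y_i-\langle\theta_{i-1},X_i\rangle}{r_{i-1}(X_i)^2}\,S^{-1}X_i,\qquad r_i(x)=\sigma(x)+|\langle\theta_i,x\rangle| .$$

Draw $i^*$ uniformly from $\{0,\dots,m-1\}$ and put $\tilde R=r_{i^*}\wedge\bar R$.

**Step 4: the cap.** On each of the other $k$ blocks, define

$$W_i=\frac{\delta_iX_i}{\tilde R(X_i)},\qquad G=\gamma I+\sum W_i\otimes W_i,$$

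$$\omega(x)=\langle x,G^{-1}x\rangle^{1/2},\qquad T_i(x)=\frac{\langle x,G^{-1}W_i\rangle\,Y_i}{\tilde R(X_i)},$$

$$B(x)=\Big\{\sum T_i(x)-64\kappa\Big(\sum T_i(x)^2\Big)^{1/2}-\kappa\,\omega(x)\Big\}\,\mathbf 1\{\omega(x)\le\tilde R(x)\}.$$

Let $M(x)$ be twice the positive part of the median of the $k$ values of $B(x)$. The estimate is

$$\widehat R(x)=\min\big\{\langle\tilde\theta,x\rangle_+,\ \bar R(x),\ M(x)\big\}. \tag{2.1}$$

**Remark 1.** Apart from the penalty, Step 1 is the fit of Chahad et al. (2017) with a flat kernel, their pair $(1,\beta(X_i,x))$ being the covariate. Steps 2 and 3 supply weights for Step 4 that do not depend on the responses used there.

## 3 Minimax rates in expectation

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $p$, unless stated otherwise. Put

$$U=X/R(X),\qquad \Gamma=\mathbb E[U\otimes U].$$

Since $\mathcal E(\langle\theta',\cdot\rangle)=\langle\theta'-\theta,\Gamma(\theta'-\theta)\rangle$, the operator $\Gamma$ plays the role that the covariance operator has in least squares. We use two classes of laws satisfying (H1)–(H3).

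- $\mathcal P(\lambda)$: the ordered eigenvalues of $\Gamma$ are at most $\lambda_1\ge\lambda_2\ge\cdots$, where $\sum\lambda_j<\infty$ and $\lambda_5\ge40$.
- $\mathcal Q(\Lambda)$: $1/\Lambda\le R(X)\le1$ almost surely. The class $\mathcal Q(\infty)$ imposes no restriction.

Some lower bound on the leading $\lambda_j$ is needed, because $\langle\theta,\Gamma\theta\rangle=1$. The class $\mathcal Q(\Lambda)$ places no moment condition on $X$, so any known bound on $\|\theta\|$ reduces to (H1) by rescaling $X$.

Write $\mathcal M_n(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)$, where the infimum is over all estimators, possibly randomized. Put $\Phi(y)=\sum_j\min(\lambda_j,y)$.

**Theorem 1.** *Let $\mathcal H$ be infinite-dimensional, and let $\rho_n\in(0,1)$ be the unique solution of*

$$\rho=\sum_{j\ge1}\min\Big(\lambda_j,\frac{\log(1/\rho)}n\Big).$$

*Then*

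$$c\,\rho_n\le\mathcal M_n(\mathcal P(\lambda))\le C\Big(\sum_j\lambda_j\Big)\rho_n .$$

*Moreover, every estimator satisfies*

$$\sup_{\mathcal P(\lambda)}\mathbb P\big\{\mathcal E(\hat f)\ge c\,(1\wedge\Phi(1/n))\big\}\ge1/50.$$

If $\lambda_j\asymp j^{-a}$ with $a>1$, then $\rho_n\asymp(\log n/n)^{(a-1)/a}$ and $\Phi(1/n)\asymp n^{-(a-1)/a}$. The last assertion thus shows that the change of exponent is not caused by rare samples.

**Theorem 2.** *Let $16\le\Lambda<\infty$.*

*(i) If $\mathcal H=\mathbb R^d$ with $d\ge3$, then*

$$c\min\{1,d\log\Lambda/n\}\le\mathcal M_n(\mathcal Q(\Lambda))\le C\min\{1,d\log\Lambda/n\}.$$

*(ii) Let $\mathcal H$ be infinite-dimensional and $\lambda_j\asymp j^{-a}$ with $a>1$. Put $\rho_{n,\Lambda}=(\Lambda^2\wedge n^{1/a})^{1/(a+1)}n^{-a/(a+1)}$. For $n\ge n_0$,*

$$c\,\rho_{n,\Lambda}\le\mathcal M_n(\mathcal P(\lambda)\cap\mathcal Q(\Lambda))\le C\rho_{n,\Lambda}\log n .$$

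*In (ii), the constants $c$, $C$ and $n_0$ may depend on the sequence $\lambda$, but not on $\Lambda$.*

By (ii), the least squares exponent survives exactly when $\Lambda=n^{o(1)}$. The lower bounds of both theorems hold even if the laws of $X$ and $\varepsilon$ are known and no response is missing. Additional incomplete cases therefore cannot improve them.

The next result shows that the linear fit has to be corrected.

**Proposition 1.** *Let $\dim\mathcal H\ge2$, and let $\hat f$ be an estimator whose output is always convex in $x$, such as a linear function or its positive part. For every $n$, some law in $\mathcal P(\lambda)\cap\mathcal Q(8\sqrt n)$ has $\mathbb P\{\mathcal E(\hat f)\ge3/16\}\ge3/8$.*

Linear fits are thus not uniformly consistent over $\mathcal P(\lambda)$. Over $\mathcal Q(\Lambda)$ they need $n\gtrsim\Lambda^2$, while (2.1) needs only $n\gtrsim d\log\Lambda$.

The upper bounds rest on a pointwise inequality. Put

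$$A(x)=\frac{\langle\tilde\theta-\theta,x\rangle}{R(x)},\qquad L(x)=\frac{\sigma(x)^2}{R(x)^2}.$$

If $M<R$, then $0\le\widehat R\le R$. Otherwise $\widehat R(x)$ is the projection of $\langle\tilde\theta,x\rangle$ on an interval containing $R(x)$. Hence

$$\big(1-\widehat R/R\big)^2\le\mathbf 1\{M<R\}+\min\big\{A^2,\ (\bar R\wedge M)^2/R^2\big\}. \tag{3.1}$$

To control these terms, define

$$D(y)=\inf_F\big\{\dim F+y\,\mathbb E\,\mathrm{dist}(U,F)^2\big\},\qquad \psi=\frac{\gamma+D(m/\gamma)}m,$$

where $F$ runs over the finite-dimensional subspaces. We have $D(y)\le d$ in dimension $d$, and $D(y)\le y\,\Phi(1/y)$ in $\mathcal P(\lambda)$. In the lemmas, (H1)–(H3) hold and $X$ is independent of the sample.

**Lemma 1.** *We have*

$$\mathbb E\|\tilde\theta-\theta\|_S^2\le Cm\psi,\qquad \mathbb E[1\wedge L(X)]+\mathbb E[1\wedge A(X)^2]\le C\psi .$$

**Corollary 1.** *Apply Step 1 to the whole sample. Its truncated risk $\mathbb E[1\wedge A(X)^2]$ is at most $Cd/n$ in dimension $d$, with $\gamma=1$. It is $O(n^{-a/(a+1)})$ over $\mathcal P(\lambda)$ when $\lambda_j\asymp j^{-a}$, with $\gamma=n^{1/(a+1)}$.*

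**Lemma 2.** *There is a random function $\alpha$, determined by the law and by Steps 1–3, such that*

$$R(X)\le(1+|\alpha(X)|)\tilde R(X),\qquad \mathbb E\,\alpha(X)^2\le C\psi,\qquad \mathbb P\{\tilde R(X)>4\kappa R(X)\}\le C\psi .$$

**Lemma 3.** *For each block of Step 4 there is a random function $\chi\ge0$, depending only on the law, on Steps 1–3 and on that block, with the following properties.*

*(a) For every $x$ with $R(x)>0$, the event $B(x)>\kappa(R(x)+\chi(x))$ has probability at most $1/32$, conditionally on Steps 1–3.*

*(b) $\mathbb P\{B(X)<R(X)/2\}\le C\psi$.*

*(c) $\mathbb E[\chi(X)^2/\bar R(X)^2]\le C\gamma/m$, and $\chi=0$ if $\gamma=1$.*

**Proof of the upper bounds in Theorems 1 and 2.** If $M<R$, at least half of the blocks have $B<R/2$. By (b) and Markov's inequality, the first term of (3.1) has mean at most $C\psi$.

Now fix $x$ and condition on Steps 1–3. The event in (a) occurs in at least $k/4$ blocks with probability at most $2^k32^{-k/4}=2^{-k/4}$. In that case we bound the second term of (3.1) by $(\bar R/R)^2(1\wedge A^2)$. Otherwise, at least $k/4$ blocks $j$ satisfy $M\le2\kappa(R+\chi_j)$, so that

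$$M^2\le8\kappa^2\Big(R^2+\frac4k\sum_j\chi_j^2\Big).$$

With Lemma 1 we obtain

$$\mathbb E\,\mathcal E(\widehat R)\le C\psi+C\,\mathbb E\frac{\chi(X)^2}{R(X)^2}+2^{-k/4}\,\mathbb E\Big[\frac{\bar R(X)^2}{R(X)^2}\big(1\wedge A(X)^2\big)\Big]. \tag{3.2}$$

For Theorem 1, put $t=\log(1/\rho_n)$. Take $\gamma=1$, $\bar R(x)=\|x\|$, and the least odd $k\ge6t$. If $t<1$ or $n<k+3$, then $\rho_n\ge c$ and the zero predictor suffices. Otherwise $m\ge n/(22t)$, so $\psi\le2\Phi(1/m)\le44\rho_n$. The second term of (3.2) vanishes, and the third is at most $\rho_n\sum\lambda_j$.

In $\mathcal Q(\Lambda)$, take $\bar R=1$ and $k\ge8\log_2\Lambda$. Then (3.2) becomes

$$\mathbb E\,\mathcal E(\widehat R)\le C\psi+C\,\frac{\Lambda^2\gamma}m\,\mathbf 1\{\gamma>1\}. \tag{3.3}$$

The least such $k$, with $\gamma=1$, gives Theorem 2(i). The zero predictor covers the case $n\le Cd\log\Lambda$.

For Theorem 2(ii), take the least odd $k\ge8\log_2n$, so that $m\asymp n/\log n$. If $\Lambda^2\ge m^{1/a}$, Theorem 1 gives the bound. Otherwise take $\gamma=(m^{1/a}/\Lambda^2)^{a/(a+1)}$. Since $D(m/\gamma)\le C(m/\gamma)^{1/a}=C\Lambda^2\gamma$, the right side of (3.3) is at most $C\Lambda^{2/(a+1)}m^{-a/(a+1)}$. ∎

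The lower bounds are proved in the Appendix.

## 4 Minimax rates in probability

By Theorem 2(i), no estimator is uniformly consistent in expectation when $d\ge3$ and the range is unrestricted. Uniform consistency in probability remains possible, at a cost quadratic in the dimension.

**Theorem 3.** *Let $\mathcal H=\mathbb R^d$ with $d\ge3$, let $16\le\Lambda\le\infty$, and put*

$$\varrho=\min\Big\{1,\frac{d\,\min(d,\log\Lambda)}n\Big\}.$$

*For each $\zeta\in(0,1)$, some estimator satisfies*

$$\sup_{\mathcal Q(\Lambda)}\mathbb P\{\mathcal E(\hat f)>C\zeta^{-2}\varrho\}\le\zeta.$$

*Conversely, every estimator satisfies*

$$\sup_{\mathcal Q(\Lambda)}\mathbb P\{\mathcal E(\hat f)\ge c\varrho\}\ge1/8.$$

**Proof of the upper bound.** By Theorem 2(i), Markov's inequality and $\mathcal E(0)=1$, it suffices to attain $d^2/n$ over $\mathcal Q(\infty)$. Apply Step 1 to the whole sample with $\gamma=1$, and put

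$$\hat f(x)=\big(\langle\tilde\theta,x\rangle-r\sigma(x)\big)_+,\qquad r^2=Cd/\zeta\ge1 .$$

By Lemma 1, with probability at least $1-\zeta$ we have both $\|\tilde\theta-\theta\|_S\le r$ and $\int(1\wedge L)\,dP_X\le Cd/(\zeta n)$. The first inequality gives $(R-2r\sigma)_+\le\hat f\le R$ wherever $R>0$. Hence $(1-\hat f/R)^2\le4r^2(1\wedge L)$, and the second inequality finishes the proof. ∎

The lower bound in Theorem 3 uses designs that depend on $\theta$. Nearly the same cost arises for one simple known design.

**Theorem 4.** *Let $X=(1,u)$, with $u$ uniform on $\{0,1\}^d$. Let $\varepsilon$ have a known nondegenerate lognormal law, let $\delta=1$, and let*

$$R(X)=2^{-d}+\frac1d\sum_{j=1}^dv_ju_j,\qquad v\in\{0,1\}^d\ \text{unknown}.$$

*There are $c>0$ and $d_0$, depending only on the law of $\varepsilon$, with the following property. If $d\ge d_0$ and $n\le c\,d^2/\log d$, every estimator satisfies $\max_v\mathbb P\{\mathcal E(\hat f)\ge1/16\}\ge1/3$.*

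Theorem 4 is a consequence of the following coupling. We identify binary vectors with sets.

**Lemma 4.** *In the setting of Theorem 4, let the $v_j$ be independent Bernoulli$(1/4)$ variables. Jointly with $v$ and the data, one can construct a uniform point $u^*\in\{0,1\}^d$ that is independent of the data and satisfies $\mathbb P(u^*\cap v\ne\emptyset)\le12/d$.*

**Proof of Theorem 4.** Use the prior of Lemma 4, and let $\mathcal A=\{u:\hat f(1,u)\ge1/32\}$. For $u$ uniform and independent of $v$, the count $|u\cap v|$ is binomial$(d,1/8)$. So, except with probability $4e^{-c'd}$, we have $R\ge1/16$ on at least three quarters of the cube. If in addition $|\mathcal A|\le2^{d-1}$, then $\hat f\le R/2$ on a quarter of the cube, and $\mathcal E(\hat f)\ge1/16$.

If $|\mathcal A|>2^{d-1}$, then $u^*\in\mathcal A$ with conditional probability at least $1/2$ given the data. When also $u^*\cap v=\emptyset$, this single point contributes at least $2^{-d}(2^{d-5}-1)^2\ge1$ to $\mathcal E(\hat f)$. Altogether,

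$$\mathbb P\{\mathcal E(\hat f)\ge1/16\}\ge\tfrac12-12/d-4e^{-c'd}\ge\tfrac13. \qquad ∎$$

## 5 Conclusion and prospects

When the range of the regression is bounded, relative-error prediction has the least squares exponents, in agreement with Chahad et al. (2017). A wide range changes this. It costs a factor $\log\Lambda$ in finite dimension, up to a factor $d$ for the risk in probability, and it can cost a power of $n$ for functional covariates. These are minimax statements, and the least favourable law may change with $n$.

Two logarithmic gaps remain: the factor $\log n$ in Theorem 2(ii), and the factor $\log d$ between Theorems 3 and 4. We have not tracked the dependence on $p$. Steps 2–4 use the proportionality of $\mathbb E[Y|X]$ and $R(X)$, and we do not know whether the same rates hold when only the relative-error regression is linear. An extension to local linear models would also have to handle an approximation error.

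## 6 Appendix

We use the following fact twice. If $G=\gamma I+\sum w_i\otimes w_i$ and $F$ is a finite-dimensional subspace, then

$$\sum\langle w_i,G^{-1}w_i\rangle\le\dim F+\gamma^{-1}\sum\mathrm{dist}(w_i,F)^2. \tag{6.1}$$

Indeed, the left side is the trace of $I-\gamma G^{-1}$. This operator is bounded above by both $I$ and $\gamma^{-1}\sum w_i\otimes w_i$. Use the first bound on $F$ and the second on $F^\perp$.

**Proof of Lemma 1.** Put $Z_i=\delta_i/\varepsilon_i$ and $e_i=1-Z_i$, so that $V_i=Z_iU_i$ and $\langle\theta,V_i\rangle=Z_i$. Let $\Delta=\tilde\theta-\theta$ and $Q=\|\Delta\|_S^2$. Since $S\Delta=\sum e_iV_i-\gamma\theta$,

$$Q\le\sum e_i\langle V_i,\Delta\rangle+\sqrt{\gamma Q}. \tag{6.2}$$

In particular $\sqrt Q\le(\sum e_i^2)^{1/2}+\sqrt\gamma$, so $\mathbb EQ<\infty$.

Let $S_{-i}$ and $\Delta_{-i}$ be computed without observation $i$. Put $l_i=\langle U_i,S_{-i}^{-1}U_i\rangle$ and $a_i=\langle U_i,\Delta_{-i}\rangle$. The rank-one update formula gives

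$$\langle V_i,\Delta\rangle=g_i+h_ie_i,\qquad g_i=\frac{Z_ia_i}{1+Z_i^2l_i},\qquad h_i=\langle V_i,S^{-1}V_i\rangle=\frac{Z_i^2l_i}{1+Z_i^2l_i}.$$

Let $\mathbb E_i$ denote expectation given $X_i$ and all other observations. By (H2), $\mathbb E_i[e_iZ_i]=0$, $\mathbb E_iZ_i^2\le1$ and $\mathbb E_iZ_i^4\le\kappa$. By (H2) and (H3), $Z_i\in[(2\kappa)^{-1/4},(2\kappa)^{1/4}]$ with conditional probability at least $p/2$. Therefore

$$\mathbb E_ih_i\ge c(1\wedge l_i),\qquad \mathbb E_i[h_ie_i^2]\le C(1\wedge l_i),\qquad \mathbb E_ig_i^2\ge c\,a_i^2\,\mathbf 1\{l_i\le1\}. \tag{6.3}$$

We also have

$$|\mathbb E_i[e_ig_i]|\le C(1\wedge l_i)^{1/2}(\mathbb E_ig_i^2)^{1/2}. \tag{6.4}$$

For $l_i>1$ this is the Cauchy–Schwarz inequality. For $l_i\le1$, the identity $\mathbb E_i[e_iZ_i]=0$ gives $|\mathbb E_i[e_ig_i]|=|a_i\,\mathbb E_i[e_iZ_ih_i]|\le C|a_i|l_i$, and (6.3) applies.

Write $D=D(m/\gamma)$. By (6.1), $\mathbb E\sum h_i\le D$, and hence $\mathbb E\sum(1\wedge l_i)\le CD$. Moreover $\sum g_i^2\le2Q+2\sum h_ie_i^2$. Inserting these bounds and (6.4) in (6.2) yields

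$$\mathbb EQ\le CD+C\sqrt{D(\mathbb EQ+D)}+\sqrt{\gamma\,\mathbb EQ}.$$

Thus $\mathbb EQ$ and $\mathbb E\sum g_i^2$ are at most $C(\gamma+D)$.

Finally, apply these bounds to $m+1$ observations, the last of which has covariate $X$. This at most doubles $D$. We have $l_{m+1}=L(X)$ and $a_{m+1}=A(X)$. Since $1\wedge a_i^2\le(1\wedge l_i)+C\,\mathbb E_ig_i^2$, exchangeability gives the second assertion. ∎

Corollary 1 follows by taking $m=n$.

**Proof of Lemma 2.** We begin with $\hat\mu$. Let a bar denote the average over the complete cases of the second block, and put $z_i=1\wedge|A(X_i)|$. For $\tau\ge1$,

$$\varepsilon_i-\frac{\varepsilon_i^2}\tau-\varepsilon_iz_i\le\min\Big(\tau,\frac{\varepsilon_i}{(1+A(X_i))_+}\Big)\le\varepsilon_i+2\varepsilon_iz_i+4\tau z_i^2 .$$

The right inequality follows by separating the cases $z_i\le1/2$ and $z_i>1/2$. Use the left inequality for every $\tau$, and the right one for $\tau=(\overline{z^2})^{-1/2}$, or $\tau\to\infty$ if $\overline{z^2}=0$. This gives

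$$|\hat\mu-\bar\varepsilon|\le2\,\overline{\varepsilon z}+(4+\kappa)\big(\overline{z^2}\big)^{1/2}+\big(\overline{\varepsilon^2}-\kappa\big)_+ .$$

The noises of this block are independent of its covariates, its indicators and Step 1. Given these, the mean of $(\hat\mu-\mu)^2$ is at most $C\{\overline{z^2}+1/(N+1)\}$, with $\overline{z^2}=0$ if $N=0$. By (H3) and Lemma 1, $\mathbb E(\hat\mu-\mu)^2\le C\psi$.

Next, $\|\tilde\theta\|_S^2=\sum\langle\tilde\theta,V_i\rangle\le\sqrt m\,\|\tilde\theta\|_S$, so $\|\tilde\theta\|_S^2\le m$. Writing $\theta_0-\mu\theta=(\hat\mu-\mu)\tilde\theta+\mu(\tilde\theta-\theta)$, we get

$$\mathbb E\|\theta_0-\mu\theta\|_S^2\le Cm\psi .$$

Put $\alpha_i(x)=\langle\theta_i-\mu\theta,x\rangle/r_i(x)$ and $\eta=1/(1+4\kappa)$. Where $R>0$, we have $R\le\mu R\le(1+|\alpha_i|)r_i$. Given the past and the next pair $(X,\delta)$, the expected increment of $\|\theta_i-\mu\theta\|_S^2$ is

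$$-2\eta\delta\alpha_i^2+\eta^2\delta\,\frac{\sigma^2}{r_i^2}\Big(\alpha_i^2+\mathrm{Var}(\varepsilon)\frac{R^2}{r_i^2}\Big).$$

If $|\alpha_i|\le1$, then $R\le2r_i$, and the factor multiplying $\eta^2\delta$ is at most $\alpha_i^2+16\kappa(1\wedge L)$. If $|\alpha_i|>1$, it is at most $(1+4\kappa)\alpha_i^2$. The expected increment is therefore at most $-\eta\delta\alpha_i^2+C(1\wedge L)$.

Sum over $i$, and use (H3) and Lemma 1. This gives $\mathbb E\,\alpha(X)^2\le C\psi$ for $\alpha=\alpha_{i^*}$. Since $\bar R\ge R$, the inequality $R\le(1+|\alpha|)\tilde R$ also holds.

Finally, suppose that $|\alpha|\le1/2$ and $L\le1$. Then $r_{i^*}\le R+\mu R+r_{i^*}/2$, so $\tilde R\le4\kappa R$. The complementary event has probability at most $C\psi$. ∎

**Proof of Lemma 3.** Condition on Steps 1–3 and on the pairs $(X_i,\delta_i)$ of the block. Then $T_i(x)=t_i\varepsilon_i$, where $t_i=\langle x,G^{-1}W_i\rangle\langle\theta,W_i\rangle$ is fixed. We have

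$$\sum t_i=R(x)-b(x),\qquad b(x)=\gamma\langle x,G^{-1}\theta\rangle,\qquad |b|\le\sqrt\gamma\,\omega .$$

Put $v^2=\sum t_i^2$, $\hat v^2=\sum T_i^2$ and $\chi=(|b|-\omega)_+\mathbf 1\{\omega\le\tilde R\}$. Then $\chi=0$ when $\gamma=1$.

By Chebyshev's inequality, $\sum T_i>\mu(R-b)+8\kappa v$ has probability at most $1/64$. If $v>0$, convexity gives $\mathbb E[v^2/\hat v^2]\le\mathbb E\varepsilon^{-2}\le1$, so $v>8\hat v$ has probability at most $1/64$. Outside these two events, $B\le\kappa(R+\chi)$. This proves (a).

The expression in braces in the definition of $B$ differs from $\mu R$ by at most $C(v^2+\omega^2+b^2)$ in mean square. Since $\mu\ge1$, Markov's inequality and Lemma 2 give

$$\mathbb P\{B(X)<R(X)/2\}\le C\psi+C\,\mathbb E\Big[1\wedge\frac{\omega^2}{\tilde R^2}\Big]+C\,\mathbb E\Big[\frac{v^2+b^2}{\tilde R^2}\,\mathbf 1\{\omega\le\tilde R\}\Big], \tag{6.5}$$

with all functions evaluated at $X$.

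Adjoin $X$ to the block as observation $0$, with its own indicator $\delta_0$. By (H3), inserting $\delta_0$ in these expectations costs a factor of at most $1/p$. Put

$$G_+=G+W_0\otimes W_0,\qquad K_{ij}=\langle W_i,G_+^{-1}W_j\rangle,\qquad s_i=\langle\theta,W_i\rangle^2 .$$

The matrix $K$ satisfies $0\preceq K\preceq I$. Given Steps 1–3, the $m+1$ observations are exchangeable.

If $\delta_0=1$, then $G^{-1}W_0=(1+\omega^2/\tilde R^2)\,G_+^{-1}W_0$. It follows that $1\wedge(\omega^2/\tilde R^2)\le2K_{00}$ and, on $\{\omega\le\tilde R\}$,

$$\frac{v^2}{\tilde R^2}\le4\sum_{i\ge1}K_{0i}^2s_i,\qquad \frac{b^2}{\tilde R^2}\le4\gamma^2\langle W_0,G_+^{-1}\theta\rangle^2 .$$

We have $\sum_{i=0}^m\gamma^2\langle W_i,G_+^{-1}\theta\rangle^2\le\gamma^2\langle\theta,G_+^{-1}\theta\rangle\le\gamma$. So the term in $b^2$ has mean at most $C\gamma/m$. Since $\tilde R\le\bar R$, this also proves (c).

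For the term in $v^2$, exchange the indices $0$ and $i$, and use Lemma 2:

$$\mathbb E\sum_{i\ge1}K_{0i}^2s_i=\mathbb E\Big[s_0\sum_{i\ge1}K_{0i}^2\Big]\le\mathbb E[s_0K_{00}]\le2\,\mathbb EK_{00}+2\,\mathbb E\,\alpha(X)^2 .$$

It remains to bound $\mathbb EK_{00}$. Apply (6.1) after enlarging $F$ by those $W_i$ for which $|\alpha(X_i)|>1$. The other vectors satisfy $\mathrm{dist}(W_i,F)\le2\,\mathrm{dist}(U_i,F)$. Thus

$$\mathbb EK_{00}\le\frac{\dim F}{m+1}+\mathbb E\,\alpha(X)^2+\frac4\gamma\,\mathbb E\,\mathrm{dist}(U,F)^2 .$$

The infimum over $F$ is at most $C\psi$, and (b) follows from (6.5). ∎

**Conventions for the lower bounds.** We take $\delta=1$ and $\log\varepsilon\sim\mathcal N(3s^2/2,s^2)$, with $s=s(\kappa)>0$ small enough for (H2). For a common design, the Kullback divergence per observation between regressions $R$ and $R'$ is $\mathbb E\log^2(R/R')/(2s^2)$. From now on, $e_0,e_1,\dots$ are orthonormal vectors, and any design mass not otherwise assigned is placed at $e_0$. In the classes $\mathcal Q(\Lambda)$, we enforce $\|\theta\|\le1$ by a common rescaling of $X$.

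**Lemma 5.** *Suppose that, with probability $q$, $X=e_0+u$, where $u$ is uniform on the unit circle of a plane orthogonal to $e_0$. Let $0<\xi\le8^{-1/2}$, and let $w$ be a unit vector of that plane. Let $P_0$ and $P_w$ be two laws of the sample that differ only in the values of $R$ on this circle, where*

$$R=\tfrac12\ \text{ under }P_0,\qquad R=\tfrac12\big(1-(1-\xi^2)\langle w,u\rangle\big)\ \text{ under }P_w .$$

*Let $F_w$ be the event that $\hat f\ge1/4$ on at least half of the arc of angular radius $\xi$ around $w$. Let $\mathcal E^\circ$ be the contribution of the circle to $\mathcal E(\hat f)$, and let $dw$ be the uniform probability. Then:*

*(a) under $P_0$, $\ \mathcal E^\circ\ge(q/8)\int\mathbf 1\{F_w^c\}\,dw$;*

*(b) under $P_w$, $\ \mathcal E^\circ\ge q\xi^{-3}/(128\pi)$ on $F_w$;*

*(c) if $P_0(F_w)\ge1/4$, then $P_w(F_w)\ge e^{-C_1nq}/16$, where $C_1$ depends only on $\kappa$.*

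**Proof.** By Fubini's theorem, the fraction of the circle on which $\hat f<1/4$ is at least $\frac12\int\mathbf 1\{F_w^c\}\,dw$. Under $P_0$ the loss there is at least $1/4$. This gives (a).

The arc has relative length $\xi/\pi$, and $R\le\xi^2$ on it under $P_w$. Where $\hat f\ge1/4$, the loss is at least $1/(64\xi^4)$. This gives (b).

We have $\frac78(1-\cos\varphi)\le1-(1-\xi^2)\cos\varphi\le2$, and $\log^2(1-\cos\varphi)$ is integrable. Hence $\mathrm{KL}(P_0,P_w)\le Cnq$, uniformly in $\xi$. The inequality $P_0(F)\log(1/P_w(F))\le\mathrm{KL}(P_0,P_w)+\log2$ gives (c). ∎

**Proof of the lower bounds in Theorem 1.** Fix $t>0$ with $\Phi(t/n)\le1$. Place circles in orthogonal planes $j=1,2,\dots$, with

$$q_j=c_1\min(\lambda_{2j+3},t/n),\qquad \xi_j=q_j^{1/3},\qquad c_1=\min(1/C_1,1/25).$$

Circles with $q_j=0$ are omitted. Since $t/n\le1\le\lambda_5$, we have $c_1\Phi(t/n)/6\le\sum q_j\le1$.

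Under $P_0$, take $\theta=e_0/2$. Under $P_{j,w}$, take $\theta=(e_0-(1-\xi_j^2)w)/2$, with $w$ in plane $j$.

These laws belong to $\mathcal P(\lambda)$. Indeed, each unperturbed plane $i$ is invariant under $\Gamma$, with double eigenvalue $2q_i\le\lambda_{2i+3}$. The remaining part of $\Gamma$ has rank at most 3. The mean of $(1-r\cos\varphi)^{-2}$ over the circle is $(1-r^2)^{-3/2}$, so this part has trace at most $4+8q_j\xi_j^{-3}=12$.

There are two cases.

- Suppose that $P_0(F_{j,w})<1/4$ for all $j$ and $w$. By Markov's inequality and Lemma 5(a), $\mathcal E(\hat f)\ge\sum q_j/16$ with $P_0$-probability at least $1/2$.
- Otherwise, Lemma 5(b) and (c) give a law $P_{j,w}$ under which $\mathcal E(\hat f)\ge1/(128\pi)$ with probability at least $e^{-t}/16$.

The choice $t=\log(1/\rho_n)$ gives the bound in expectation. The choice $t=1\wedge\log(1/\rho_n)$ gives the bound in probability, because $16e<50$. ∎

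**Proof of the lower bounds in Theorem 2.** (i) Use $J=\lfloor(d-1)/2\rfloor$ circles, with $\xi^2=2/\Lambda$ and $q=\min\{1/J,\log\Lambda/(C_1n)\}$. Independently on each circle, leave $R=1/2$ with probability $1/2$, and otherwise perturb it as in Lemma 5 with a uniform $w$. The resulting regressions are linear and take values in $[1/\Lambda,1]$.

Fix one circle and condition on the parameters of the others. We have $e^{-C_1nq}\ge1/\Lambda\ge\xi^3$. So for each $w$, either $P_0(F_w^c)\ge3/4$ or $P_w(F_w)\ge\xi^3/16$. By Lemma 5(a) and (b), the circle contributes at least $cq$ to the Bayes risk. The sum over circles is at least $c\min\{1,d\log\Lambda/n\}$.

(ii) By monotonicity in $\Lambda$, we may assume $\Lambda^2\le n^{1/a}$. Put

$$J_0=(n\Lambda^2)^{1/(a+1)},\qquad h=\lceil J_0/\Lambda^2\rceil,\qquad g=\lceil\Lambda^2\rceil .$$

Then $\Lambda^2\le J_0\le n$ and $J_0\le hg\le4J_0$. Give mass $q=c_2/n$ to each point $x_j=e_0+\sqrt h\,e_j$, for $1\le j\le hg$, and split these points into $h$ groups of size $g$. Independently in each group, mark no point with probability $1/2$, and otherwise mark one uniformly chosen point. Put

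$$\theta=\frac{e_0}2-\Big(\frac12-\frac1\Lambda\Big)h^{-1/2}\sum_{j\text{ marked}}e_j .$$

Then $\|\theta\|\le1$, and $R$ equals $1/\Lambda$ at the marked points and $1/2$ at the other design points.

The operator $\Gamma$ is bounded above by a diagonal operator with the following entries:

- one entry at most $8+2qh\Lambda^2\le12$;
- at most $h$ entries equal to $2qh\Lambda^2\le Cc_2h^{-a}$;
- the remaining entries, out of $hg+1$ in all, equal to $8qh\le Cc_2(hg)^{-a}$.

For small $c_2$, all these laws therefore belong to $\mathcal P(\lambda)\cap\mathcal Q(\Lambda)$.

The point $x_j$ is absent from the sample with probability at least $1/2$. On this event, the data have the same law whether $x_j$ is marked or its group has no mark. So $x_j$ contributes at least

$$\frac q2\,\inf_y\Big\{\frac{(1-2y)^2}2+\frac{(1-\Lambda y)^2}{2g}\Big\}\ge cq$$

to the Bayes risk, as one sees by separating $y\le1/4$ from $y>1/4$. The total is at least $cJ_0/n=c\rho_{n,\Lambda}$. ∎

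**Proof of Proposition 1.** Under $P_\pm$, let $X=e_0\pm e_1$ with probability $1/(4n)$, and take

$$\theta=\tfrac12\Big(e_0\mp\big(1-\tfrac1{4\sqrt n}\big)e_1\Big).$$

Then $R(e_0)=1/2$, and $R=1/(8\sqrt n)$ at the rare point. The operator $\Gamma$ has rank 2 and trace at most 36.

With probability at least $3/4$ the rare point is not sampled, and the data then have the same law under both signs. If $\hat f(e_0)\le1/4$, then $\mathcal E(\hat f)\ge3/16$. Otherwise, convexity gives $\hat f(e_0\pm e_1)>1/4$ for at least one sign. Under that sign, $\mathcal E(\hat f)\ge(2\sqrt n-1)^2/(4n)\ge1/4$. Averaging over the two signs proves the claim. ∎

**Proof of the lower bound in Theorem 3.** We use the following case of the forbidden intersection theorem of Frankl and Rödl (1987).

> There is $c_0>0$ such that, for all large $\ell$ and $g=8\ell$, the following holds. If $\mathcal A$ and $\mathcal V$ are families of subsets of $\{1,\dots,g\}$ with $|u\cap v|\ne\ell$ for all $u\in\mathcal A$ and $v\in\mathcal V$, then $|\mathcal A|\,|\mathcal V|\le(4-c_0)^g$.

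Suppose first that $\min(d,\log\Lambda)$ exceeds a large constant. Let $g=8\ell$ be the largest multiple of 8 with $g\le d-1$ and $2^{g+2}\le\Lambda$. Then $g\asymp\min(d,\log\Lambda)$.

*Construction.* Take $J=\lfloor(d-1)/g\rfloor$ disjoint groups of $g$ coordinates, none containing $e_0$. Put $q=\min\{1/(2J),c_3g^2/n\}$. Independently in each group $j$, draw a uniform subset $v_j$ of size $4\ell$, and put

$$\theta=\frac14\Big((1-2^{-g})e_0+\frac1\ell\sum_jv_j\Big).$$

To generate $X$, select each group with probability $q$ and draw a uniform subset $u$ of the selected group $j$. Put $X=u-e_0$ if $|u\cap v_j|\ge\ell$, and $X=e_0$ in all other cases. At the retained points,

$$R(u-e_0)=\tfrac14\big(|u\cap v_j|/\ell-1+2^{-g}\big)\in[2^{-g-2},1].$$

*Information.* Fix a group, write $v$ for its subset, and condition on the other subsets. Compare with the reference law in which every $u$ of this group is retained and has regression value $1/4$. The reference law does not depend on $v$.

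The count $|u\cap v|$ is binomial$(4\ell,1/2)$, and is below $3\ell/2$ with probability at most $e^{-\ell/8}$. Where it is at least $3\ell/2$, we have $\log^2(4R)\le4(4R-1)^2$. At the other retained points, $\log^2(4R)\le g^2$. The point $e_0$ has mass at least $1/2$, so the mass moved to it adds at most $2qe^{-\ell/8}$ to the divergence.

The divergence per observation from the reference law is therefore at most $Cq/g$. Hence the mutual information $\mathcal I$ between $v$ and the data is at most $Cc_3g$.

*Loss in one group.* Let $\mathcal A=\{u:\hat f(u-e_0)\ge1/8\}$. At least half of the subsets $u$ have $|u\cap v|\ge2\ell$, and hence $R\ge1/4$. So if $|\mathcal A|\le2^{g-2}$, the group contributes at least $q/16$ to $\mathcal E(\hat f)$. In this case put $\mathcal V=\emptyset$.

If $|\mathcal A|>2^{g-2}$, let $\mathcal V$ consist of the subsets $v'$ of size $4\ell$ with $|u\cap v'|\ne\ell$ for every $u\in\mathcal A$. By the Frankl–Rödl theorem, $\mathcal V$ has prior mass at most

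$$4(g+1)(1-c_0/4)^g\le e^{-c_4g}.$$

Since $\mathcal V$ is a function of the data, Fano's inequality gives

$$\mathbb P(v\in\mathcal V)\le\frac{\mathcal I+\log2}{c_4g}\le\frac12$$

for small $c_3$ and large $g$. If $|\mathcal A|>2^{g-2}$ and $v\notin\mathcal V$, some design point has $\hat f\ge1/8$ and $R=2^{-g-2}$. That point contributes at least $q2^{-g}(2^{g-1}-1)^2\ge q/16$.

*Summation.* Each group thus contributes at least $q/16$ with probability at least $1/2$. If each of $J$ events has probability at least $1/4$, then at least $J/8$ of them occur with probability at least $1/8$. Since $Jq\asymp\varrho$, the bound follows.

It remains to treat the case where $\min(d,\log\Lambda)$ is bounded, so that $\varrho\asymp1\wedge(d/n)$. Let $X$ be uniform on a basis. Choose the $d$ values of $R$ independently and uniformly in $\{1/2,(1+\xi)/2\}$, with $\xi^2=c\,(1\wedge(d/n))$. By Pinsker's inequality, any test for one of these values errs with probability at least $1/4$. When rounding $\hat f$ to the nearer value errs, that point contributes at least $\xi^2/(16d)$. The same counting argument concludes. ∎

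**Proof of Lemma 4.** Any auxiliary randomness of the estimator is counted as part of the data. Except with probability $ne^{-c'd}$, every sampled point $u$ has $|u\cap v|\ge d/10$.

Fix $j$, and consider the likelihood ratio of $v\cup\{j\}$ against $v\setminus\{j\}$. Given $v$ and the design, its logarithm is Gaussian, with some variance $\nu$ and mean $\pm\nu/2$. On the above event,

$$\nu\le Cn/d^2\le Cc/\log d .$$

For small $c$ and large $d$, the ratio therefore exceeds $3/2$ with probability at most $2d^{-2}$.

The prior odds of $v_j=1$ are $1/3$. So the posterior probability of $v_j=1$, given the data and all other coordinates of $v$, exceeds $1/3$ with probability at most $2d^{-2}$. Now put

$$\pi_j=\mathbb P(v_j=1\mid\text{data},v_1,\dots,v_{j-1}).$$

This is a conditional expectation of the preceding posterior probability. Markov's inequality gives $\mathbb P(\pi_j>1/2)\le12d^{-2}$.

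Generate the data from their marginal law, together with independent uniform variables $\xi_1,\dots,\xi_d$ on $[0,1]$. Define successively

$$v_j=\mathbf 1\{\xi_j\le\pi_j\},\qquad u_j^*=\mathbf 1\{\xi_j>1/2\}.$$

Then $v$ and the data have the required joint law, and $u^*$ is uniform and independent of the data. We can have $u_j^*=v_j=1$ only if $\pi_j>1/2$. A union bound over $j$ completes the proof. ∎

## References

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.*, **107**, 1201–1216.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, **7**, 331–368.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, **7**, 604–619.

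Chahad, A. (2019). *Sur la régression relative pour des données incomplètes.* Doctoral thesis, Université Djillali Liabès, Sidi Bel-Abbès.

Chahad, A., Ait-Hennani, L. and Laksaci, A. (2017). Functional local linear estimate for functional relative-error regression. *J. Stat. Theory Pract.*, **11**, 771–789.

Chen, K., Guo, S., Lin, Y. and Ying, Z. (2010). Least absolute relative error estimation. *J. Amer. Statist. Assoc.*, **105**, 1104–1112.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2016). Least product relative error estimation. *J. Multivariate Anal.*, **144**, 91–98.

de Myttenaere, A., Golden, B., Le Grand, B. and Rossi, F. (2016). Mean absolute percentage error for regression models. *Neurocomputing*, **192**, 38–48.

Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. *J. Multivariate Anal.*, **146**, 261–268.

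Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, 76–102.

Frankl, P. and Rödl, V. (1987). Forbidden intersections. *Trans. Amer. Math. Soc.*, **300**, 259–286.

Jones, M. C., Park, H., Shin, K.-I., Vines, S. K. and Jeong, S.-O. (2008). Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference*, **138**, 2887–2898.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Math. Stat. Learn.*, **4**, 253–292.

Narula, S. C. and Wellington, J. F. (1977). Prediction, linear regression and the minimum sum of relative errors. *Technometrics*, **19**, 185–190.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Park, H. and Stefanski, L. A. (1998). Relative-error prediction. *Statist. Probab. Lett.*, **40**, 227–236.

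Rivest, R. L. and Sloan, R. (1988). Learning complicated concepts reliably and usefully. *Proc. AAAI-88*, 635–640.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.*, **16**, 3475–3486.
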